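\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCi}{\ensuremath{\mathcal{ALC}\iota}}
\newcommand{\ALCil}{\ensuremath{\mathcal{ALC}\iota_L}}
\newcommand{\ALCig}{\ensuremath{\mathcal{ALC}\iota_G}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\tp}{\mathit{tp}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Description Logics with Local and Global Definite Descriptions:\\
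Short Proofs of Complexity and Expressiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A definite description picks out an object by a property that nothing else has. Sochański, Wałęga, and Zawidzki extended the description logic \ALC{} with local descriptions (\ALCil{}), with global descriptions (\ALCig{}), and with both (\ALCi{}). Their main result is that concept and ontology satisfiability are \EXPT{}-complete in each of these logics, while the expressive power of their concepts is ordered as $\ALCil<\ALCig=\ALCi$.

We give a short proof of this result. The upper bound follows from an elimination procedure with a single deletion rule, and the separation from swapping two elements of a domain. No bisimulations or reductions to richer logics are needed. The only theorem we import is the classical \EXPT{}-hardness of plain \ALC{} with TBoxes.
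\end{abstract}

\section{Introduction}

Definite descriptions (DDs) are phrases such as ``the chair of the committee,'' which refer to an object provided that exactly one object fits them. Their logical analysis goes back to \citet{russell}. In description logics, \citet{artale} studied the \emph{local} DD $\{\iota C\}$, which holds of an element when it is the only instance of $C$. In modal logic, \citet{wz} studied the counterpart of the \emph{global} DD $\iota C.D$, which holds everywhere when $C$ has exactly one instance and that instance satisfies $D$. They proved their logic \EXPT{}-complete, taking the upper bound from modal logic with counting.

\citet{swz} compared the two constructs over \ALC{}. They showed that either one, or both, gives \EXPT{}-complete concept and ontology satisfiability, and that global DDs are strictly more expressive than local ones (their Theorems~1 and~7). Both arguments are indirect. The upper bound is a reduction to the logic $\mathcal{ALCO}^\iota_u$. This is normalised and reduced to $\mathcal{ALCO}_u$ by \citet{artale}, who in turn invoke the upper bound for propositional dynamic logic with nominals and the universal modality \citep{passy}. The separation goes through a new notion of bisimulation, whose definition quantifies over all \ALC{} concepts, and an invariance theorem for it.

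In this paper we prove both theorems directly. After recalling the logics in Section~\ref{sec:logics}, we make the following contributions in Section~\ref{sec:main}.

\begin{itemize}
\item We prove the upper bound from the definitions. Our procedure labels elements with sets of concepts and deletes elements whose labels are wrong. It accepts only after checking a model, so soundness is immediate, and completeness is one case analysis. It also yields models of exponential size.
\item We prove the separation by a symmetry argument of a few lines, applied to the pair of interpretations chosen by \citet{swz}.
\item We show by an example that the invariance theorem used in the original separation fails, as stated, for nested local DDs. Avoiding that theorem therefore also closes a gap.
\end{itemize}

Our procedure is a form of type elimination \citep{pratt}, and it defines roles as in the largest filtration \citep{brv}. Fixing the types of a few special elements in advance is also a known device. The closest uses we know are the elimination procedures of \citet{kss} for nominals and difference modalities, and the game of \citet{wz} for Boolean DDs. The simplification here is to keep two witnesses per concept and always to delete at a shortest wrongly labelled concept. This removes the need for normal forms, Hintikka conditions, special rules for DDs, and a separate truth lemma for soundness. For the lower bound and the translation of local into global DDs, which were already short, we follow \citet{swz}.

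\section{Description Logics with Definite Descriptions}\label{sec:logics}

\paragraph{Syntax}
We use $A$ for atomic concepts, $r$ for roles, and $a,b$ for individual names, each drawn from its own countably infinite supply. The \emph{concepts} of \ALCi{} are given by
\[
C,D ::= A \mid \neg C \mid (C\sqcap D) \mid \exists r.C \mid \{\iota C\} \mid \iota C.D ,
\]
with $\bot$, $\top$, and $\sqcup$ defined as usual. Dropping $\iota C.D$ gives \ALCil{}, dropping $\{\iota C\}$ gives \ALCig{}, and dropping both gives \ALC{}. Individual names do not occur in concepts. An \emph{ontology} is a finite set of \emph{inclusions} $C\sqsubseteq D$, which form its \emph{TBox}, and \emph{assertions} $a:C$ and $r:(a,b)$.

\paragraph{Semantics}
An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$ and specifies sets $A^\I\subseteq\Delta^\I$, relations $r^\I\subseteq\Delta^\I\times\Delta^\I$, and elements $a^\I\in\Delta^\I$. We read $\neg$ as complement and $\sqcap$ as intersection, and put
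\begin{align*}
d\in(\exists r.C)^\I &\quad\text{iff}\quad (d,e)\in r^\I \text{ for some } e\in C^\I,\\
d\in\{\iota C\}^\I &\quad\text{iff}\quad C^\I=\{d\},\\
d\in(\iota C.D)^\I &\quad\text{iff}\quad C^\I=\{e\} \text{ for some } e\in D^\I.
\end{align*}
The axioms $C\sqsubseteq D$, $a:C$, and $r:(a,b)$ hold in $\I$ when, respectively, $C^\I\subseteq D^\I$, $a^\I\in C^\I$, and $(a^\I,b^\I)\in r^\I$. If all axioms of $\Ont$ hold in $\I$, we write $\I\models\Ont$, call $\I$ a \emph{model} of $\Ont$, and call $\Ont$ \emph{satisfiable}. A concept $C$ is \emph{satisfiable} if $C^\I\neq\emptyset$ for some $\I$.

Two concepts are \emph{equivalent} if their extensions agree in every interpretation. We write $\Lan\leq\Lan'$ when each concept of the logic $\Lan$ is equivalent to one of $\Lan'$. Then $\Lan=\Lan'$ means that $\leq$ holds in both directions, and $\Lan<\Lan'$ that it holds only from left to right.

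\section{Expressiveness and Complexity}\label{sec:main}

We treat complexity first and expressive power second. The proof of the separation does not depend on the complexity argument.

\begin{theorem}\label{thm:complexity}
Concept satisfiability and ontology satisfiability are \EXPT{}-complete for each of \ALCil{}, \ALCig{}, and \ALCi{}.
\end{theorem}

For the upper bound, fix an \ALCi{} ontology $\Ont$ of length $n\geq1$. Let $\Sigma$ be the set of concepts occurring in $\Ont$, including subconcepts, so $|\Sigma|\leq n$. A set $t\subseteq\Sigma$ \emph{respects the TBox} if $C\in t$ implies $D\in t$ for every inclusion $C\sqsubseteq D$ in $\Ont$. A DD cannot count beyond two, so we guess up to two instances of each concept and allow further instances only where two have been guessed.

\begin{definition}
A \emph{seed} consists of a non-empty set $W$ of at most $3n$ elements, a label $\ell(w)\subseteq\Sigma$ for each $w\in W$, and an element $w_a\in W$ for each individual name $a$ in $\Ont$. A concept is \emph{repeated} if it lies in the labels of at least two elements of $W$. The set $X_0$ consists of $W$ together with one new element $x_t$, labelled $\ell(x_t)=t$, for each set $t$ of repeated concepts that respects the TBox.
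\end{definition}

We regard each set $X$ with $W\subseteq X\subseteq X_0$ as an interpretation with domain $X$, where
\begin{gather*}
A^X=\{x\in X\mid A\in\ell(x)\},\qquad a^X=w_a,\\
r^X=\{(x,y)\in X\times X\mid \text{for all }\exists r.D\in\Sigma,\text{ if }D\in\ell(y)\text{ then }\exists r.D\in\ell(x)\}.
\end{gather*}
Individual names outside $\Ont$ denote any element of $W$. An \emph{error} of $X$ is a pair $(x,C)\in X\times\Sigma$ for which exactly one of $C\in\ell(x)$ and $x\in C^X$ holds.

\medskip
\noindent\textbf{Algorithm 1.} For each seed, up to renaming the elements of $W$:
\begin{enumerate}
\item Set $X:=X_0$.
\item While $X$ has an error, choose an error $(x,C)$ with $C$ as short as possible. If $x\in W$, abandon this seed; otherwise delete $x$ from $X$.
\item If $X\models\Ont$, return \texttt{sat}.
\end{enumerate}
If no seed succeeds, return \texttt{unsat}.

\begin{lemma}\label{lem:correct}
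Algorithm~1 returns \textup{\texttt{sat}} if and only if $\Ont$ is satisfiable.
\end{lemma}

\begin{proof}
If the algorithm returns \texttt{sat}, it has found a model. Conversely, let $\I\models\Ont$. For $d\in\Delta^\I$ put $\tp(d)=\{C\in\Sigma\mid d\in C^\I\}$; this set respects the TBox. Choose a non-empty $W\subseteq\Delta^\I$ of size at most $3n$ that contains $a^\I$ for each $a$ in $\Ont$ and at least $\min(2,|C^\I|)$ elements of $C^\I$ for each $C\in\Sigma$. With $\ell(w)=\tp(w)$ and $w_a=a^\I$, this is a seed. For $C\in\Sigma$ we have
\begin{equation}\label{eq:seed}
\text{if $C$ is not repeated, then}\quad \{x\in X_0\mid C\in\ell(x)\}=C^\I\subseteq W .
\end{equation}
Indeed, such a $C$ has at most one instance in $\I$, any instance lies in $W$, and $C$ labels no new element.

By \eqref{eq:seed}, if $d\notin W$ then all concepts in $\tp(d)$ are repeated. So we can define $h\colon\Delta^\I\to X_0$ by $h(d)=d$ for $d\in W$ and $h(d)=x_{\tp(d)}$ otherwise. Let $H\supseteq W$ be the image of $h$. We have $\ell(h(d))=\tp(d)$ for all $d$. Hence, whenever $H\subseteq X$, the map $h$ sends pairs in $r^\I$ to pairs in $r^X$.

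We claim that if $H\subseteq X$, then the error $(x,C)$ chosen in Step~2 has $x\notin H$. No proper subconcept $D$ of $C$ occurs in an error, so $D^X=\{y\in X\mid D\in\ell(y)\}$. In particular,
\begin{equation}\label{eq:agree}
h(d)\in D^X\quad\text{iff}\quad d\in D^\I,\qquad\text{for all }d\in\Delta^\I .
\end{equation}
It suffices to prove \eqref{eq:agree} with $C$ in place of $D$, since then no pair $(h(d),C)$ is an error. For atomic $C$ this holds by definition, and for negations and conjunctions it follows at once from \eqref{eq:agree}. Two cases remain.

\smallskip
\noindent\textbf{Case} $C=\exists r.D$.\quad
If $d$ has an $r$-successor $e\in D^\I$, then $h(d)$ has the $r$-successor $h(e)\in D^X$. If $h(d)$ has an $r$-successor $y\in D^X$, then $D\in\ell(y)$, so the definition of $r^X$ gives $C\in\ell(h(d))=\tp(d)$.

\smallskip
\noindent\textbf{Case} $C=\{\iota D\}$ or $C=\iota D.E$.\quad
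If $D$ is repeated, then $D^X$ and $D^\I$ both have at least two elements. Otherwise $D^X=D^\I\subseteq W$ by \eqref{eq:seed}. Thus $C$ is empty in both interpretations unless $D^X=D^\I=\{w\}$ for some $w\in W$. In that event $\{\iota D\}$ coincides with $D$ in each interpretation, and \eqref{eq:agree} applies. The concept $\iota D.E$ holds everywhere or nowhere according to whether $w$ satisfies $E$. Since $h(w)=w$, the two interpretations agree on this by \eqref{eq:agree} for $E$.

\smallskip
This proves the claim. So the seed is never abandoned, and the loop ends with a set $X\supseteq H$ that has no errors. The inclusions of $\Ont$ hold in $X$ because all labels respect the TBox. Each assertion $a:C$ holds because $C\in\tp(a^\I)=\ell(w_a)$. Role assertions hold because $h$ preserves roles and fixes $W$. Hence Step~3 returns \texttt{sat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
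A concept $C$ is satisfiable exactly when the ontology $\{a:C\}$ is. It is therefore enough to prove the upper bound for \ALCi{} ontologies and the lower bound for \ALCil{} and \ALCig{} concepts.

\smallskip
\noindent\emph{Upper bound.}
Up to renaming there are at most $3n\cdot2^{3n^2}\cdot(3n)^n$ seeds, and each leads to at most $2^n$ deletions. Finding an error, or testing $X\models\Ont$, requires evaluating $\Sigma$ bottom-up on at most $2^n+3n$ elements, which takes time $2^{O(n)}$. So Algorithm~1 runs in time $2^{O(n^2)}$, and it is correct by Lemma~\ref{lem:correct}.

\smallskip
\noindent\emph{Lower bound.}
It is \EXPT{}-hard to decide, given an \ALC{} concept $C$ and an \ALC{} TBox $\T$, whether $C^\I\neq\emptyset$ for some model $\I$ of $\T$ (\citealp{schild}; \citealp[Ch.~5]{bhls}). We apply the device of \citet{wz} and \citet{swz} once, to the whole TBox. Let $F$ be the disjunction of the concepts $D\sqcap\neg E$ over all $D\sqsubseteq E$ in $\T$, so that $\I\models\T$ iff $F^\I=\emptyset$. For a fresh atomic concept $A$, put
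\[
C'=C\sqcap\neg F\sqcap\{\iota(A\sqcup F)\}.
\]
If $d$ satisfies $C'$ in $\I$, then $F^\I\subseteq\{d\}$ and $d\notin F^\I$, so $\I\models\T$ and $d\in C^\I$. Conversely, if $\I\models\T$ and $d\in C^\I$, then reinterpreting $A$ as $\{d\}$ makes $C'$ true at $d$. This settles \ALCil{}. For \ALCig{}, replace the last conjunct by the equivalent concept $(A\sqcup F)\sqcap\iota(A\sqcup F).\top$. Both reductions are computable in logarithmic space.
\end{proof}

Lemma~\ref{lem:correct} also shows that a satisfiable ontology of length $n$ has a model with at most $2^n+3n$ elements. We now turn to expressive power, starting with the translation of \citet{swz}.

\begin{proposition}\label{prop:translation}
Every \ALCi{} concept is equivalent to an \ALCig{} concept.
\end{proposition}

\begin{proof}
Both $\{\iota C\}$ and $C\sqcap\iota C.\top$ hold at $d$ exactly when $C^\I=\{d\}$. Replace the former by the latter throughout, innermost occurrences first.
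\end{proof}

\begin{theorem}\label{thm:express}
$\ALCil<\ALCig=\ALCi$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:translation} gives $\ALCil\leq\ALCig=\ALCi$. For strictness, let $\Delta^\I=\{1,2\}$ and $\Delta^\J=\{1,2,3\}$, with all roles and atomic concepts empty except for $A^\J=\{3\}$. The concept $\iota A.\top$ is false at $1$ in $\I$ and true at $1$ in $\J$.

In each interpretation, swapping $1$ and $2$ preserves all atomic concepts and roles, and hence the extension of every concept. So no extension equals $\{1\}$, and every concept $\{\iota D\}$ is false at $1$. Every atomic concept and every concept $\exists r.D$ is false at $1$ as well. Each \ALCil{} concept is a Boolean combination of concepts of these three forms, so it has the same truth value at $1$ in $\I$ as in $\J$. It is therefore not equivalent to $\iota A.\top$.
\end{proof}

\citet{swz} obtain the agreement of $\I$ and $\J$ at $1$ from their Theorem~6(1). They call a non-empty \ALC{} bisimulation $Z$ an \emph{\ALCil{} bisimulation} if the \ALC{} concepts that define a singleton within the domain of $Z$, in the first interpretation, are exactly those that define a singleton within its range, in the second. Their theorem asserts that elements related by such a $Z$ satisfy the same \ALCil{} concepts. The instance they need is true, as we have just seen, but the general statement is not. The following example plays no part in our proofs.

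\begin{example}
Let $\Delta^\K=\{1,2\}$ with $A^\K=\{2\}$, and $\Delta^{\K'}=\{1,2,3\}$ with $A^{\K'}=\{2,3\}$. All roles and all other atomic concepts are empty. Across both interpretations, the truth of an \ALC{} concept at an element depends only on whether that element is in $A$. So an \ALC{} concept defines $\{1\}$ in $\K$ iff it does so in $\K'$, and $Z=\{(1,1)\}$ is an \ALCil{} bisimulation. However, $\neg\{\iota A\}$ has extension $\{1\}$ in $\K$ and $\{1,2,3\}$ in $\K'$. Hence $\{\iota\neg\{\iota A\}\}$ holds at $1$ in $\K$ but not in $\K'$. The original induction applies the condition on singletons to the body of a DD, which need not be an \ALC{} concept.
\end{example}

\section{Conclusions}

We have reproved that \ALCil{}, \ALCig{}, and \ALCi{} have \EXPT{}-complete concept and ontology satisfiability, and that $\ALCil<\ALCig=\ALCi$ for concepts. The upper bound and the separation both use the fact that a description fails as soon as two elements fit it. In the first, two stored witnesses make all further instances of a concept harmless. In the second, a twin prevents an element from satisfying any local description. Algorithm~1 is meant as a proof of the worst-case bound; we have not addressed the tableau calculi that \citet{swz} develop for practical reasoning.

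\end{document}
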